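Claude

*Autonomous unpublished manuscript*

Research Article

# Exponential Lower Bounds for the Approximation of a Single Neuron with Two Weights

Differential operators and a rank inequality are used to compare the neuron with two weights with other networks on $[-1,1]^d$, with no bound on their weights. The target is one explicit neuron with exponent $p$ and a continuous nonpolynomial activation of at most polynomial growth, such as the logistic function. Consider one hidden layer with arbitrary activations and with exponents in a fixed finite set of rationals other than $p$. Unless the target is a BP neuron, such a layer needs exponentially many neurons in $d$ to reach a small fixed uniform error. Furthermore, for every $K$, all but finitely many $p$, and sufficiently large direction weights independent of $d$, a small fixed error cannot be reached for large $d$ by any sum of $K^d$ networks of arbitrary depth, each having at most $Kd$ neurons with algebraic activations of degree at most $K$ (such as ReLU) and at most $d/3$ neurons with arbitrary continuous activations.

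## 1. Introduction

BP networks and RBF networks can both approximate every continuous function on a cube. A new kind of neuron therefore has to be judged by the number of neurons that it saves.

The neuron with two weights of Wang and Zhao [1] and Cao and Zhao [2] computes

$$y=g\Big(\sum_{j=1}^d[w_j(x_j-z_j)]_s^p-\theta\Big),\qquad [u]_s^p=(\operatorname{sign}u)^s|u|^p. \tag{1}$$

It has an activation $g$, direction weights $w_j$, core weights $z_j$, and a threshold $\theta$. We take $p>0$ and $s\in\{0,1\}$, and call $(p,s)$ its *type*. Type $(1,1)$ gives the BP neurons, and type $(2,0)$ contains the RBF neurons.

In [3, 4], approximation operators of one variable are built from (1). Quan and Zhang [4] compare their error estimate with the estimate in [5] for BP operators, conclude that the network with two weights is the better approximator, and leave the role of $s$ for future work. Both estimates are upper bounds, however. To establish an advantage, one needs a lower bound that holds for every competing network.

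For BP networks with one hidden layer, exponential lower bounds are known from the study of depth. In [6, 7] the weights are unrestricted and the input distribution has heavy tails. In [8] the domain is compact and the weights are bounded. The problem of removing both restrictions is stated in [9]. The result closest to ours is in [10], where a ReLU network of depth three is shown to need exponentially many arbitrary square-integrable ridge functions under the uniform distribution on a cube. In [11], an exponential hierarchy is proved among the depths of ReLU networks.

These results do not tell whether the exponent in (1) matters. They also leave open whether its benefit can be obtained from RBF neurons, neurons of higher order, or ensembles of deep networks. We study these questions for the single neuron

$$T_w(x)=\sigma\Big(\sum_{j=1}^d[wx_j]_s^p-\theta\Big),\qquad w>0,\quad \theta=\frac{(1-s)w^pd}{p+1}. \tag{2}$$

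Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous, has at most polynomial growth, and is not a polynomial. Every nonconstant continuous sigmoidal function qualifies. The threshold gives the argument of $\sigma$ mean zero on $[-1,1]^d$.

Theorem 5 concerns one hidden layer whose synapses are polynomials of bounded degree or powers with exponents in a fixed finite set of rationals. Unless the synapse of $T_w$ is itself allowed, the uniform error stays above a positive constant until the layer has $e^{cd}$ neurons. Thus a rational exponent cannot economically imitate a different exponent, whether larger or smaller, except for the BP type. For integer $p$, Corollary 6 also determines the role of $s$.

Theorem 10 replaces each hidden neuron by a whole network of arbitrary depth, with $O(d)$ algebraic neurons of bounded degree and a limited number of arbitrary continuous ones. For any given $K$, even $K^d$ such networks do not suffice, provided that $p$ avoids a finite set of rationals and $w$ is a large enough constant.

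Neither theorem bounds any weight of the approximating network. It is therefore not enough to show that each summand correlates weakly with the target, because large summands may cancel. We use the rank of a matrix, which does not depend on the size of the summands.

The proofs use several earlier ideas. Ranks of spaces of derivatives were used in algebraic complexity by Nisan and Wigderson [12], with polynomial multipliers by Kayal [13], and for neural networks in [14]. The multiplicativity of such rank bounds is studied in [15]. Lemmas 7 and 8 are quantitative forms of closure properties from Bernstein's theory of holonomic distributions [16], and Lemma 9 uses Forster's normalization [17]. Oscillating product targets like (3) below appear in [7]. For integer $p$, the exact computation of $\sum_jx_j^p$ by one arithmetic circuit is the subject of the Baur–Strassen bound [18].

We use the following notation. Let $I=[-1,1]$, and let $\mu$ be the uniform probability measure on $I$ or on a power of $I$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ and the product $\langle f,g\rangle=\int f\bar g\,d\mu$ refer to $\mu$. Function spaces are complex, and $\|X\|_F$ is the Frobenius norm of a matrix. We put

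$$\psi(x)=[x]_s^p,\qquad f_\lambda=e^{i\lambda\psi},\qquad F_\lambda(x)=\prod_{j=1}^df_\lambda(x_j). \tag{3}$$

## 2. Construction of the Test Matrices and Lower Bounds for the Approximation

A bounded linear map $M:L^2(I)\to\mathbb C^{R\times R}$ has a bounded tensor power $M^{\otimes d}$ on $L^2(I^d)$. It sends $g_1(x_1)\cdots g_d(x_d)$ to the Kronecker product $M(g_1)\otimes\cdots\otimes M(g_d)$.

**Lemma 1.** *Let $u\in L^2(I)$. Assume that $\|M(f)\|_F^2\le\beta R\|f\|_2^2$ and $\operatorname{tr}M(f)=R\int fu\,d\mu$ for all $f$. Then every $G\in L^2(I^d)$ satisfies*

$$\Big|\int G\,u^{\otimes d}\,d\mu\Big|^2\le\Big(\frac\beta R\Big)^d\operatorname{rank}\big(M^{\otimes d}(G)\big)\,\|G\|_2^2. \tag{4}$$

*Proof.* Put $X=M^{\otimes d}(G)$. Operator norms multiply under tensor products of Hilbert spaces, so $\|X\|_F^2\le(\beta R)^d\|G\|_2^2$. The identity $\operatorname{tr}X=R^d\int Gu^{\otimes d}d\mu$ holds for product functions and hence for all $G$. Now use $|\operatorname{tr}X|^2\le\operatorname{rank}(X)\|X\|_F^2$. $\square$

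Since $\sigma$ is real and is not a polynomial, the support of its distributional Fourier transform contains a point $\xi_0>0$. We fix such a point. The next lemma passes from $F_\lambda$ to $T_w$.

**Lemma 2.** *Let $w,\gamma>0$, and let $\Lambda$ be an open interval containing $w^p\xi_0$. There are $c>0$ and $d_0$ with the following property. If $d\ge d_0$ and $G\in L^2(I^d)$ satisfies*

$$|\langle G,F_\lambda\rangle|\le e^{-\gamma d}\|G\|_2\qquad(\lambda\in\Lambda), \tag{5}$$

*then*

$$\|T_w-G\|_\infty\ge c,\qquad\|T_w-G\|_2\ge c\,d^{-1/4}. \tag{6}$$

*Proof.* Write $T_w=\sigma(Y)$. Under $\mu$, $Y$ is a sum of $d$ independent, identically distributed, centered, nonlattice variables of finite variance $v>0$. For such sums, Stone's local limit theorem [19] states that, for each $h>0$,

$$\sqrt d\,\mu\{y\le Y<y+h\}-h(2\pi v)^{-1/2}e^{-y^2/(2vd)}\longrightarrow0$$

uniformly in $y$. In particular, intervals of length one have probability $O(d^{-1/2})$ uniformly. Approximation by step functions therefore gives

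$$\sqrt d\int g(Y)\,d\mu\longrightarrow(2\pi v)^{-1/2}\int_{\mathbb R}g(y)\,dy \tag{7}$$

for every continuous $g$ with $g(y)=O(y^{-2})$ at infinity.

By the choice of $\xi_0$, there is $\varphi\in C_c^\infty(w^{-p}\Lambda)$ for which the Schwartz function $H(y)=\int\varphi(\xi)e^{-i\xi y}d\xi$ satisfies $\int\sigma H\ne0$. Since $e^{-i\xi Y}=e^{i\xi\theta}\overline{F_{w^p\xi}}$, (5) gives

$$\Big|\int G\,H(Y)\,d\mu\Big|\le e^{-\gamma d}\|G\|_2\int|\varphi|.$$

We may assume that $\|T_w-G\|_2\le1$, and then $\|G\|_2$ is bounded by a fixed polynomial in $d$. Applying (7) to $\sigma H$, we obtain $c_1>0$ such that

$$\Big|\int(T_w-G)H(Y)\,d\mu\Big|\ge c_1d^{-1/2}$$

for large $d$. By (7), both $\int|H(Y)|d\mu$ and $\int|H(Y)|^2d\mu$ are $O(d^{-1/2})$. Hölder's inequality gives (6). $\square$

Fix a finite, possibly empty, set $\mathcal Q$ of positive rationals and an integer $k\ge1$. An *allowed synapse* is a real polynomial of degree at most $k$, or a function $a[x-z]_\tau^q$ with $a,z\in\mathbb R$, $q\in\mathcal Q$, and $\tau\in\{0,1\}$. Let $\mathcal N_n(\mathcal Q,k)$ consist of the networks

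$$G(x)=\sum_{l=1}^ng_l\Big(\sum_{j=1}^d\phi_{lj}(x_j)\Big), \tag{8}$$

where the $\phi_{lj}$ are allowed synapses and the $g_l$ are any Borel functions for which the summands lie in $L^2(I^d)$. Thresholds and output weights are absorbed in the $g_l$. In Lemmas 3 and 4 we assume that

$$p\notin\mathcal Q\quad\text{and}\quad\psi\text{ is not a polynomial of degree at most }k. \tag{9}$$

**Lemma 3.** *There are a finite-dimensional space $\mathcal L$ of ordinary differential operators with polynomial coefficients, a Zariski closed cone $\mathcal C\subset\mathcal L$, and a positive integer $B$ such that the following hold in the sense of distributions on $(-1,1)$.*

*(a) For each allowed synapse $\phi$, there is a polynomial map $L:\mathbb R\to\mathcal C\setminus\{0\}$ of degree at most $B$ with $L(t)e^{it\phi}=0$ for all $t$.*

*(b) If $\lambda>0$ and $L\in\mathcal C\setminus\{0\}$, then $Lf_\lambda\ne0$.*

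*Proof.* Choose an even $B\ge2$ such that $qB$ is an even integer for all $q\in\mathcal Q$. For $\nu\in\mathbb C^2\setminus\{0\}$, put $l_\nu(x)=\nu_0+\nu_1x$ and

$$P_{q,\nu}=\prod_{j=0}^{B-1}(l_\nu\partial-jq\nu_1).$$

Let $\mathcal C$ be the union of the cones

$$\begin{aligned}\mathcal C_0&=\{\alpha\partial+b(x):\alpha\in\mathbb C,\ b\in\mathbb C[x],\ \deg b<k\},\\ \mathcal C_q&=\{\alpha P_{q,\nu}+\beta l_\nu^{qB}:\alpha,\beta\in\mathbb C,\ \nu\ne0\}\qquad(q\in\mathcal Q),\end{aligned} \tag{10}$$

and let $\mathcal L$ be its span.

By homogeneity we may take $|\nu|=1$ in (10). The operators $P_{q,\nu}$ and $l_\nu^{qB}$ are linearly independent for each such $\nu$. Compactness of the sphere then shows that $\alpha$ and $\beta$ stay bounded on bounded parts of $\mathcal C_q$, and that $\mathcal C_q$ is closed in the Euclidean topology. This cone is constructible by Chevalley's theorem, and the Euclidean and Zariski closures of a complex constructible set agree [20]. Hence $\mathcal C$ is Zariski closed.

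(a) If $\phi$ is a polynomial of degree at most $k$, take $L(t)=\partial-it\phi'$. Otherwise, write $\phi=au$ with $u=[x-z]_\tau^q$. The function $u$ is absolutely continuous, and $(x-z)u'=qu$. Thus $(x-z)\partial E(u)=quE'(u)$ as distributions for every entire function $E$. Iteration gives

$$P_{q,(-z,1)}E(u)=q^Bu^BE^{(B)}(u).$$

Since $u^B=(x-z)^{qB}$, we can take $L(t)=P_{q,(-z,1)}-(iqat)^B(x-z)^{qB}$.

(b) Suppose that $Lf_\lambda=0$. Since $f_\lambda$ has no zeros, $\alpha\ne0$ in (10). If $L\in\mathcal C_0$, then $i\lambda\alpha\psi'=-b$, which contradicts (9).

Let $L\in\mathcal C_q$, and put $\varepsilon=\deg l_\nu\in\{0,1\}$. By analyticity, the equation $Le^{i\lambda x^p}=0$ extends from $(0,1)$ to $(0,\infty)$. For a nonzero finite linear combination $E$ of real powers of $x$, we have

$$(l_\nu\partial-jq\nu_1)(Ee^{i\lambda x^p})=\big(i\lambda px^{p-1}l_\nu E+l_\nu E'-jq\nu_1E\big)e^{i\lambda x^p}.$$

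Because $p>0$, the first term has a strictly larger leading exponent than the other two. Each factor of $P_{q,\nu}$ therefore changes the leading exponent by exactly $p-1+\varepsilon$. It follows that $\beta\ne0$ and

$$B(p-1+\varepsilon)=\varepsilon qB.$$

If $\varepsilon=1$, then $p=q$, contrary to (9). If $\varepsilon=0$, then $p=1$, and (9) forces $\psi(x)=|x|$. In that case $L$ has constant coefficients, so its distributional solutions are smooth. But $e^{i\lambda|x|}$ is not smooth. $\square$

**Lemma 4.** *For each $\lambda_*>0$, there are an open interval $\Lambda\ni\lambda_*$ and integers $R\ge2$ and $\Delta\ge1$ with the following property. For each $\lambda\in\Lambda$, there is a linear map $M:L^2(I)\to\mathbb C^{R\times R}$ such that*

$$\operatorname{tr}M(f)=R\langle f,f_\lambda\rangle,\qquad\|M(f)\|_F^2\le R\|f\|_2^2. \tag{11}$$

*Moreover, each allowed synapse $\phi$ has a polynomial row vector $v(t)\not\equiv0$ of degree at most $\Delta$ such that*

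$$v(t)M(e^{it\phi})=0\qquad(t\in\mathbb R). \tag{12}$$

*Proof.* We first construct a matrix that satisfies (12). Since $\mathcal Lf_{\lambda_*}$ has finite dimension, finitely many test functions $\chi_a\in C_c^\infty(-1,1)$ separate its elements. For $f\in L^2(I)$, define linear forms on $\mathcal L$ by $\ell_a^f(L)=(Lf)(\chi_a)$. They depend linearly and continuously on $f$. By Lemma 3(b), the forms $\ell_a^*=\ell_a^{f_{\lambda_*}}$ have no common zero on $\mathcal C\setminus\{0\}$.

Let $V_N$ be the space of restrictions to $\mathcal C$ of homogeneous polynomials of degree $N$ on $\mathcal L$. The homogeneous Nullstellensatz gives $N\ge1$ with $V_N=\sum_a\ell_a^*V_{N-1}$. Choose linear maps $\pi_a:V_N\to V_{N-1}$ with $b=\sum_a\ell_a^*\pi_a(b)$ for all $b\in V_N$. Define an endomorphism of $V_N$ by

$$M_0(f)b=\sum_a\ell_a^f\,\pi_a(b).$$

We write it as a matrix in a basis $b_1,\dots,b_{R_0}$. By construction, $M_0(f_{\lambda_*})=\mathrm{Id}$.

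If $L(t)$ is as in Lemma 3(a), then every element of the range of $M_0(e^{it\phi})$ vanishes at $L(t)$. Thus $M_0$ satisfies (12) with

$$v(t)=\big(b_1(L(t)),\dots,b_{R_0}(L(t))\big).$$

This vector has degree at most $\Delta=NB$, and it is nonzero because $L(t)\ne0$.

For $\lambda$ in a small interval $\Lambda$ around $\lambda_*$, the inverses $M_0(f_\lambda)^{-1}$ exist and are uniformly bounded. The map $M_1(f)=M_0(f)M_0(f_\lambda)^{-1}$ still satisfies (12). Also $M_1(f_\lambda)=\mathrm{Id}$, and $\|M_1(f)\|_F\le C\|f\|_2$ with $C$ independent of $\lambda$.

Next we enlarge the matrix to obtain (11). Take an integer $R_1\ge\max(R_0,2C^2)$, put $R=R_0+R_1$, and define

$$M(f)=M_1(f)\oplus\frac{R\langle f,f_\lambda\rangle-\operatorname{tr}M_1(f)}{R_1}\,\mathrm{Id}_{R_1}. \tag{13}$$

The trace identity is immediate, and $M(f_\lambda)=\mathrm{Id}_R$. If $h\perp f_\lambda$, then $M(h)$ has trace zero and so is orthogonal to $\mathrm{Id}_R$. Furthermore,

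$$\|M(h)\|_F^2=\|M_1(h)\|_F^2+\frac{|\operatorname{tr}M_1(h)|^2}{R_1}\le\Big(1+\frac{R_0}{R_1}\Big)C^2\|h\|_2^2\le R\|h\|_2^2.$$

Hence $\|M(af_\lambda+h)\|_F^2\le R|a|^2+R\|h\|_2^2$, which proves (11). Appending zeros to $v(t)$ preserves (12). $\square$

We can now prove the first main result.

**Theorem 5.** *Let $\mathcal Q$ be a finite set of positive rationals, let $k\ge1$, and assume (9).*

*(a) For each $\lambda_*>0$, there are an open interval $\Lambda\ni\lambda_*$ and integers $R\ge2$ and $\Delta\ge1$ such that*

$$|\langle G,F_\lambda\rangle|^2\le n(\Delta d+1)\Big(1-\frac1R\Big)^d\|G\|_2^2 \tag{14}$$

*for all $d,n\ge1$, $\lambda\in\Lambda$, and $G\in\mathcal N_n(\mathcal Q,k)$.*

*(b) For each $w>0$, there are $c>0$ and $d_0$, depending only on $p,s,\mathcal Q,k,\sigma,w$, such that*

$$\|T_w-G\|_\infty\ge c,\qquad\|T_w-G\|_2\ge c\,d^{-1/4}$$

*whenever $d\ge d_0$, $n\le e^{cd}$, and $G\in\mathcal N_n(\mathcal Q,k)$.*

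*If (9) fails, then $T_w\in\mathcal N_1(\mathcal Q,k)$.*

*Proof.* Take $M$ from Lemma 4, and consider one neuron $g(\Phi)$ with $\Phi(x)=\sum_j\phi_j(x_j)$. For a given $j$, take $v(t)$ from (12) and a component $v_a\not\equiv0$. Whenever $v_a(t)\ne0$, the range of $M(e^{it\phi_j})$ lies in the span of the $R-1$ vectors

$$v_a(t)\mathbf e_b-v_b(t)\mathbf e_a\qquad(b\ne a),$$

where $\mathbf e_1,\dots,\mathbf e_R$ is the standard basis.

Taking tensor products over $j$ gives $(R-1)^d$ vector polynomials in $t$, each of degree at most $\Delta d$. Let $W$ be the span of all their coefficients. It does not depend on $t$, and

$$\dim W\le(\Delta d+1)(R-1)^d.$$

The range of $M^{\otimes d}(e^{it\Phi})$ lies in $W$ for all but finitely many $t$, and by continuity for all $t$.

By uniqueness of the Fourier transform, the functions $e^{ity}$ span a dense subspace of $L^2$ of the law of $\Phi$. Since $M^{\otimes d}$ is bounded, the range of $M^{\otimes d}(g(\Phi))$ also lies in $W$. Summing over the neurons gives

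$$\operatorname{rank}M^{\otimes d}(G)\le n(\Delta d+1)(R-1)^d.$$

Lemma 1, with $\beta=1$ and $u=\bar f_\lambda$, now yields (14).

For (b), take $\lambda_*=w^p\xi_0$. If $n\le e^{d/(4R)}$ and $d$ is large, then (14) implies (5) with $\gamma=1/(4R)$. Apply Lemma 2 and decrease $c$ if necessary. The last assertion holds because $w^p\psi$ is an allowed synapse when (9) fails. $\square$

The next corollary addresses the two questions raised in [4], the second for integer exponents.

**Corollary 6.** *Fix $w>0$. The following hold for some $c>0$ and all large $d$.*

*(a) Every BP neuron with a continuous activation is a uniform limit on $I^d$ of neurons of type $(p,s)$ with the same activation. Hence $n$ neurons of type $(p,s)$ approximate every continuous function at least as well as $n$ such BP neurons. If $(p,s)\ne(1,1)$, then (6) holds for every sum $G$ of at most $e^{cd}$ BP neurons.*

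*(b) Let $p$ be an integer. If $p-s$ is odd, then (6) holds for every sum $G$ of at most $e^{cd}$ neurons of type $(p,1-s)$. If $p-s$ is even and $\sigma$ is Lipschitz, then $O(d/\varepsilon)$ neurons of type $(p,1-s)$ with polynomial activations approximate $T_w$ uniformly within any $\varepsilon\in(0,1)$.*

*Proof.* The lower bounds follow from Theorem 5 with $\mathcal Q=\varnothing$, taking $k=1$ in (a) and $k=p$ in (b).

For the limit in (a), let $a\ne0$ and $Z\to\infty$. Take the core weight $-Z\operatorname{sign}a$ and the direction weight $(|a|Z^{1-p}/p)^{1/p}\operatorname{sign}a$. On $I$ the resulting synapse is

$$\frac{|a|Z}p\Big(1+\frac{x\operatorname{sign}a}Z\Big)^p=\frac{|a|Z}p+ax+O(Z^{-1}),$$

and the constant is absorbed in the threshold. For $a=0$, take the direction weight zero.

For the upper bound in (b), note that $\psi(x)=x^p$. The argument of $\sigma$ ranges over an interval of length $O(d)$. By Jackson's theorem, a polynomial $P$ of degree $N=O(d/\varepsilon)$ approximates $\sigma$ there within $\varepsilon$. The expression

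$$P\Big(\sum_j(wx_j+h)^p-\theta\Big)$$

has degree at most $pN$ in $h$, and for $h>w$ it is a neuron of type $(p,1-s)$ on $I^d$. Lagrange interpolation at $pN+1$ such values of $h$ recovers its value at $h=0$. $\square$

To treat deep networks, we need a measure of complexity that behaves well under composition. Let $\mathcal A_N$ be the span of the products of at most $N$ of the operators $x_j,\partial_j$ on $\mathbb R^D$. It is spanned by the $x^a\partial^b$ with $|a|+|b|\le N$, and also by the corresponding $\partial^bx^a$. Fix an integer $m\ge1$ and put $r=m/(m+1)$. For a distribution $U$ on $\mathbb R^D$, define

$$h_U(N)=\dim\mathcal A_NU,\qquad\kappa(U)=(1-r)^{D+1}\sum_{N\ge0}h_U(N)r^N. \tag{15}$$

The quantity $\kappa$ is subadditive. It is unchanged by nonzero scalar factors and by invertible affine changes of variables. If $h_U(N)\le C\binom{N+D}D$ for all $N$, then $\kappa(U)\le C$. Since $h_1(N)=\binom{N+D}D$ and $\dim\mathcal A_N=\binom{N+2D}{2D}$, we have

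$$\kappa(1)=1,\qquad\kappa(U)\le(m+1)^D. \tag{16}$$

For a continuous $\rho:\mathbb R^k\to\mathbb R$, let $\Gamma_\rho=\delta(y-\rho(u))$ be the measure on $\mathbb R^{k+1}$ given by $\Gamma_\rho(\varphi)=\int\varphi(u,\rho(u))\,du$.

**Lemma 7.** *(a) For distributions $U$ and $V$ in separate variables, $\kappa(U\otimes V)\le\kappa(U)\kappa(V)$.*

*(b) Let $H$ be continuous on $\mathbb R^{D+1}$, let $\rho:\mathbb R^k\to\mathbb R$ be continuous, and let $a:\mathbb R^D\to\mathbb R^k$ be affine. Then $G(x)=H(x,\rho(a(x)))$ satisfies*

$$\kappa(G)\le\kappa(H)\,\kappa(\Gamma_\rho). \tag{17}$$

*Proof.* (a) Choose operators $L_l\in\mathcal A_{N_l}$ such that, for each $N$, the $L_lU$ with $N_l\le N$ form a basis of $\mathcal A_NU$. Call this an adapted basis. Then

$$\kappa(U)=(1-r)^D\sum_lr^{N_l}. \tag{18}$$

If the $L_j'V$ form an adapted basis for $V$, then $\mathcal A_N(U\otimes V)$ is spanned by the $L_lU\otimes L_j'V$ with $N_l+N_j'\le N$. Summation over $N$ proves (a).

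(b) In the measure $H(x,y')\otimes\Gamma_\rho(u,y)$, replace $y'$ and $u$ by the variables $v_0=y'-y$ and $v'=u-a(x)$. Write $v=(v_0,v')\in\mathbb R^{k+1}$. We obtain the measure

$$W=H(x,y+v_0)\,\delta\big(y-\rho(a(x)+v')\big)$$

in the $D+k+2$ variables $(x,y,v)$. By (a), $\kappa(W)\le\kappa(H)\kappa(\Gamma_\rho)$. The integral of $W$ in $y$ is

$$G_v(x)=H\big(x,\rho(a(x)+v')+v_0\big),$$

which is continuous in $(x,v)$ and equals $G$ at $v=0$.

Let the $L_lG$ form an adapted basis for $G$, with the $L_l$ acting on $x$. We claim that the distributions $v^\gamma\partial_y^jL_lW$ are linearly independent. Otherwise, there is a finite relation

$$\sum_{j\ge j_0}\sum_lP_{lj}(v)\,\partial_y^jL_lW=0$$

with polynomial coefficients, in which some $P_{lj_0}$ is nonzero.

On the support of $W$, the variable $y$ is bounded when $(x,v)$ is bounded. We may therefore multiply the relation by $y^{j_0}$ and integrate in $y$. The terms with $j>j_0$ vanish, and we obtain

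$$\sum_lP_{lj_0}(v)\,L_lG_v=0.$$

For the finitely many indices involved, choose test functions $\varphi_b(x)$ with $(L_lG)(\varphi_b)=\delta_{lb}$. The matrix with entries $(L_lG_v)(\varphi_b)$ is continuous in $v$, so it is invertible near $v=0$. Thus all the $P_{lj_0}$ vanish near $0$, a contradiction.

It follows that $h_W(N)$ is at least the number of triples $(\gamma,j,l)$ with $|\gamma|+j+N_l\le N$. By (18),

$$\kappa(W)\ge(1-r)^{D+k+2}(1-r)^{-(k+2)}\sum_lr^{N_l}=\kappa(G).\qquad\square$$

We call a continuous $\rho:\mathbb R\to\mathbb R$ *algebraic of degree at most $K$* if $P(u,\rho(u))\equiv0$ for some nonzero polynomial $P$ of degree at most $K$. For ReLU one can take $P=y(y-u)$. Continuous splines with finitely many knots, rational functions without real poles, and the powers $[u]_\tau^q$ with rational $q>0$ are also algebraic.

**Lemma 8.** *Let $K\ge1$ be an integer.*

*(a) If $\rho$ is a real polynomial of degree at most $K$ in $k$ variables, then $\kappa(\Gamma_\rho)\le K^{k+1}$.*

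*(b) If $\rho$ is algebraic of degree at most $K$, then $\kappa(\Gamma_\rho)\le5K^2$.*

*(c) If $\rho:\mathbb R\to\mathbb R$ is continuous, then $\kappa(\Gamma_\rho)\le(m+1)^2$.*

*Proof.* (a) Multiply $\Gamma_\rho$ by a monomial and then differentiate. This shows that $\mathcal A_N\Gamma_\rho$ lies in the span of the $u^\gamma\delta^{(j)}(y-\rho(u))$ with $|\gamma|+j\le KN$. Their number is

$$\binom{KN+k+1}{k+1}\le K^{k+1}\binom{N+k+1}{k+1}.$$

(b) Take $P$ of minimal degree. It has no repeated factor and, by continuity of $\rho$, no nonconstant factor depending only on $u$. Hence $P$ and $P_y$ are coprime. By Bézout's theorem, their common zero set $Z$ has at most $K^2$ points. Outside $Z$, the graph of $\rho$ is analytic and $\rho'=-P_u/P_y$.

On $\mathbb R^2\setminus Z$, every element of $\mathcal A_N\Gamma_\rho$ has the form

$$\sum_{j=0}^N\frac{Q_j(u,\rho(u))}{P_y(u,\rho(u))^{2N}}\,\delta^{(j)}(y-\rho(u)),\qquad\deg Q_j\le2KN. \tag{19}$$

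To see this, again perform the multiplications first and the differentiations afterwards. Each step can be written so that it multiplies the denominator by $P_y^2$ and raises the degree of the numerators by at most $2K$.

Only the classes of the $Q_j$ modulo $P$ matter in (19). Each class lies in a space of dimension at most $K(2KN+1)$. An element of $\mathcal A_N\Gamma_\rho$ that vanishes outside $Z$ has order at most $N$, so it is a combination of derivatives of order at most $N$ of point masses on $Z$. Therefore

$$h_{\Gamma_\rho}(N)\le(N+1)K(2KN+1)+K^2\binom{N+2}2\le5K^2\binom{N+2}2.$$

(c) This is (16) with $D=2$. $\square$

The bounds in (a) and (b) do not depend on $m$. Taking $\rho$ constant in (17), and using (a) with $K=1$, we also see that fixing some of the variables of a continuous function does not increase $\kappa$.

Define the finite set

$$E_m=\{1+a/b:\ a,b\in\mathbb Z,\ |a|\le m,\ 1\le b\le m\}.$$

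**Lemma 9.** *If $p\notin E_m$, there is $\lambda_1=\lambda_1(m,p,s)>0$ such that*

$$|\langle G,F_\lambda\rangle|^2\le\max\{1,\kappa(G)\}\Big(\frac{19}{m+2}\Big)^d\|G\|_2^2 \tag{20}$$

*for all $\lambda\ge\lambda_1$, all $d\ge1$, and all continuous $G$ on $\mathbb R^d$.*

*Proof.* Put $R=(m+1)(m+2)/2$. For $x\in I\setminus\{0\}$, let

$$v(x)=\big(x^a\psi'(x)^b\big)_{a,b\ge0,\ a+b\le m}\in\mathbb R^R,\qquad\hat v=v/|v|.$$

The exponents $a+b(p-1)$ are distinct because $p\notin E_m$. For each unit vector $y$, the function $y\cdot v$ is thus a nontrivial combination of distinct powers of $|x|$ on each side of $0$, so its zero set is null. By compactness of the unit sphere, there is $\delta\in(0,1)$ such that

$$\mu\{|y\cdot\hat v|<\delta\}\le\frac1{2R}\qquad(|y|=1).$$

We first normalize $v$, following Forster [17]. Let $X$ be a real matrix with $\det X=1$ and operator norm $\|X\|$. Then $|X\hat v|\ge\|X\|^{1-R}$ everywhere, and $|X\hat v|\ge\|X\|\,|y\cdot\hat v|$ for a top right singular vector $y$. Hence

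$$\int\log|X\hat v|\,d\mu\ge\tfrac12\log\|X\|+\log\delta.$$

The integral therefore attains its minimum on $\{\det X=1\}$. For a minimizer $X$, put

$$\omega=\sqrt R/|Xv|,\qquad\eta=\omega Xv.$$

Differentiation along $e^{tZ}X$ shows that $\int\eta^TZ\eta\,d\mu=0$ for every symmetric $Z$ of trace zero. Thus $\int\eta\eta^Td\mu$ is a scalar matrix, and we have

$$\sum_a\eta_a^2=R,\qquad\int\eta_a\eta_b\,d\mu=\delta_{ab},\qquad\eta_b=\omega P_b(x,\psi'(x)), \tag{21}$$

where $P_1,\dots,P_R$ are polynomials of degree at most $m$. The functions $\omega$ and $\eta$ are smooth away from $0$.

Next we construct the test matrix. Choose $\chi\in C_c^\infty((-1,1)\setminus\{0\})$ with $0\le\chi\le1$ and $\|1-\chi\|_2^2<1/(m+2)$. Let $L_b=P_b(x,\partial/(i\lambda))\in\mathcal A_m$, with the derivatives written on the right, and let $L_b^T$ be its formal transpose. Define

$$u_{ab}=L_b^T\big(\chi\omega\eta_a\bar f_\lambda\big),\qquad M(f)=\Big(\int fu_{ab}\,d\mu\Big)_{a,b},\qquad u=\frac1R\sum_au_{aa}.$$

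Since $-\partial\bar f_\lambda/(i\lambda)=\psi'\bar f_\lambda$, Leibniz's rule gives, uniformly on $I$ as $\lambda\to\infty$,

$$u_{ab}=\big(\chi\eta_a\eta_b+O(\lambda^{-1})\big)\bar f_\lambda,\qquad u=\big(\chi+O(\lambda^{-1})\big)\bar f_\lambda.$$

By (21) and Bessel's inequality,

$$\sum_{a,b}\Big|\int f\bar f_\lambda\chi\eta_a\eta_b\,d\mu\Big|^2\le\sum_a\|f\eta_a\|_2^2=R\|f\|_2^2.$$

Put $u_1=\bar f_\lambda-u$. We can therefore choose $\lambda_1$ such that, for $\lambda\ge\lambda_1$ and all $f\in L^2(I)$,

$$\|M(f)\|_F^2\le2R\|f\|_2^2,\qquad\|u_1\|_2^2\le\frac1{m+2}. \tag{22}$$

Let $U$ be continuous on $\mathbb R^j$. The column of $M^{\otimes j}(U)$ with index $(b_1,\dots,b_j)$ is obtained by applying the distribution $(L_{b_1}\otimes\cdots\otimes L_{b_j})U\in\mathcal A_{mj}U$ to a list of test functions that does not depend on the column. Since $h_U$ is nondecreasing, (15) gives

$$\operatorname{rank}M^{\otimes j}(U)\le h_U(mj)\le\kappa(U)r^{-mj}(1-r)^{-j}\le\kappa(U)\big(e(m+1)\big)^j.$$

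Lemma 1 with $\beta=2$ yields

$$\Big|\int Uu^{\otimes j}d\mu\Big|^2\le\kappa(U)\Big(\frac{4e}{m+2}\Big)^j\|U\|_2^2. \tag{23}$$

Finally, put $A=\max\{1,\kappa(G)\}$ and expand $\bar F_\lambda=(u+u_1)^{\otimes d}$. In a term with $j\ge1$ factors $u$, fix the other $d-j$ variables and apply (23). The restriction of $G$ has $\kappa\le A$. Then apply the Cauchy–Schwarz inequality and (22) in the remaining variables. The term with $j=0$ needs only this last step. We obtain

$$|\langle G,F_\lambda\rangle|\le\frac{\sqrt A\,\|G\|_2}{(m+2)^{d/2}}\sum_{j=0}^d\binom dj(2\sqrt e)^j=\sqrt A\Big(\frac{1+2\sqrt e}{\sqrt{m+2}}\Big)^d\|G\|_2.$$

Since $(1+2\sqrt e)^2<19$, this proves (20). $\square$

We now define the deep networks. Fix an integer $K\ge2$ and a number $0<\alpha<1$. Starting from $y_j=x_j$ for $j\le d$, a network computes successively

$$y_l=\rho_l\big(a_l(y_1,\dots,y_{l-1})\big)\qquad(l>d) \tag{24}$$

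and returns $H(a(y))$. The maps $a_l$ and $a$ are arbitrary affine maps, and $H$ is an arbitrary continuous function of $n_0$ variables. Each hidden neuron is of one of three kinds:

(i) an *algebraic neuron*, for which $\rho_l$ is algebraic of degree at most $K$;

(ii) a *higher-order neuron*, for which $\rho_l$ is a polynomial of degree at most $K$ in one or more arguments;

(iii) a *free neuron*, for which $\rho_l:\mathbb R\to\mathbb R$ is any continuous function.

The *size* is the number of algebraic neurons plus the total number of arguments of the higher-order neurons. Let $n_1$ be the number of free neurons. We speak of a *$(K,\alpha)$-network* if

$$\text{size}\le Kd,\qquad n_0+2n_1\le\alpha d. \tag{25}$$

There is no further condition on the depth, the connections, or the weights. The second main result is as follows.

**Theorem 10.** *For each integer $K\ge2$ and each $0<\alpha<1$, there is a finite set $E\subset\mathbb Q$ such that the following hold for every type $(p,s)$ with $p\notin E$.*

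*(a) There is $\lambda_1>0$ such that*

$$|\langle G,F_\lambda\rangle|\le2^{-d}\|G\|_2 \tag{26}$$

*for all $\lambda\ge\lambda_1$, all $d\ge1$, and every linear combination $G$ of at most $K^d$ $(K,\alpha)$-networks.*

*(b) There is $w_0$, depending only on $K,\alpha,p,s,\sigma$, with the following property. For each $w>w_0$, there are $c>0$ and $d_0$ such that*

$$\|T_w-G\|_\infty\ge c,\qquad\|T_w-G\|_2\ge c\,d^{-1/4}$$

*for all $d\ge d_0$ and all such $G$.*

*Proof.* Choose $m$ so large that

$$19K(5K^2)^K(m+1)^{\alpha-1}\le\tfrac14, \tag{27}$$

and put $E=E_m$.

Consider one $(K,\alpha)$-network, and first regard all the $y_l$ as independent variables. After an invertible linear change of variables, $H(a(y))$ depends on at most $n_0$ coordinates. By (16) and Lemma 7(a), it has $\kappa\le(m+1)^{n_0}$.

Now substitute (24), from the last neuron to the first. By Lemmas 7(b) and 8, an algebraic neuron multiplies the bound by $5K^2$. A higher-order neuron with $k$ arguments multiplies it by $K^{k+1}\le(5K^2)^k$, and a free neuron multiplies it by $(m+1)^2$. By (25) and subadditivity,

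$$\kappa(G)\le\big(K(5K^2)^K(m+1)^\alpha\big)^d.$$

Lemma 9 and (27) give (26). For (b), take $w_0=(\lambda_1/\xi_0)^{1/p}$ and apply Lemma 2 with $\Lambda=(\lambda_1,\infty)$. $\square$

**Remark 11.** Theorem 10 applies to every irrational $p$, for every $K$. For suitable $K$, each summand can be an RBF neuron with an arbitrary covariance matrix, an arbitrary continuous function of a polynomial of fixed degree, or a ReLU network of any depth with $Kd$ neurons. Since $H$ is arbitrary, a summand can also be a layered network of unlimited size, with any continuous activations, whose first layer consists of at most $\alpha d$ BP neurons.

**Remark 12.** The condition $\alpha<1$ cannot be weakened, because $n_0=d$ allows every continuous function. The exceptional set cannot be omitted either. If $p=a/b$ with positive integers $a,b$ and $2\max(a,b)\le K$, then $T_w$ is a single $(K,\alpha)$-network for $d\ge1/\alpha$. Some bound on the number of free neurons is also necessary, since $d$ of them compute the synapses of $T_w$. We do not know whether the factor $2$ in (25) is needed.

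**Remark 13.** For the cosine activation, the networks considered here do essentially no better in $L^2$ than the zero function. Let $T=\operatorname{Re}F_\lambda$, which is one neuron of type $(p,s)$. If $G$ is real and $|\langle G,F_\lambda\rangle|\le\varepsilon\|G\|_2$, then

$$\|T-G\|_2^2\ge\|T\|_2^2-2\varepsilon\|G\|_2+\|G\|_2^2\ge\|T\|_2^2-\varepsilon^2.$$

Here $\|T\|_2^2\to1/2$ as $d\to\infty$, while $\varepsilon$ is exponentially small in the ranges covered by Theorems 5 and 10.

## 3. Conclusions

A network with two weights approximates at least as well as a BP network with the same number of neurons and the same continuous activation. For every type other than $(1,1)$, it can be exponentially smaller. This advantage cannot be recovered by one hidden layer with a fixed finite set of other rational exponents. For all but finitely many exponents and large constant direction weights, it cannot be recovered by $K^d$ deep networks satisfying (25) either. For integer exponents, the choice of $s$ with $p-s$ odd is the exponentially stronger one.

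Two cases remain open. Theorem 5 allows any real exponent in the target, but the exponents of the approximating network must be rational, because Lemma 3 needs differential equations with polynomial coefficients. Our results also do not compare the types $(p,0)$ and $(p,1)$ when $p$ is not an integer.
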